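# Minibatch Noise Lowers Energy Barriers: An Arrhenius Law for Amortized Metropolis Adjustment

Claude

*Autonomous unpublished manuscript*

## Abstract

AMAGOLD takes many stochastic gradient steps and then applies a single Metropolis-Hastings (M-H) test, which makes it exact. Existing theory limits how much slower it can be than its full-batch counterpart. We ask whether it can be faster. For multimodal targets in fixed dimension with $n$ data points, we prove that nondegenerate sub-Gaussian gradient noise enlarges the spectral gap by a factor exponential in $n$. The gain requires amortization. It appears when tests are separated by a large constant number of passes over the data, and it is absent when they are separated by a small constant fraction of a pass. For two wells with barriers $h$ and $h+D$ and isotropic Gaussian gradient noise, we find the exact exponent. For long trajectories the gap behaves like $e^{-nB}$, where

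$$B(B+D)=\frac{h(h+D)}{1+s}$$

and $s$ is the ratio of gradient noise to injected noise.

## 1 Introduction

Stochastic gradients heat a Langevin sampler. If their contribution to the momentum variance is $s$ times that of the injected noise, then in the usual diffusion approximation SGHMC (Chen et al., 2014) runs at temperature $1+s$. It crosses barriers more easily, but it gives the modes the wrong weights.

AMAGOLD (Zhang et al., 2020a) removes this bias with one M-H test every $T$ steps. Its authors compare its spectral gap $\gamma$ with the gap $\bar\gamma$ of the same algorithm run with full gradients, which they call L2MC. Their lower bound on $\gamma/\bar\gamma$ is less than one and worsens as the noise grows.

This leaves open what happens to the useful effect of the heat. *When the M-H test removes the bias, does it also remove the faster barrier crossing?* One might expect so, because an exact chain visits the top of a barrier no more often than the target does. However, an amortized test evaluates the true energy only at the two ends of a trajectory.

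We show that part of the speed-up survives, and we compute how much (Table 1). Our contributions are:

- We prove that AMAGOLD with long trajectories is exponentially faster than L2MC. The landscape may have any number of modes, and the noise may be non-Gaussian and position-dependent.
- We prove that below a threshold trajectory length, and in particular with a test at every step, the noise does not lower the barrier.
- We find the exact exponent for two wells and Gaussian noise. For equally deep wells, the barrier is crossed at temperature $\sqrt{1+s}$, the geometric mean of the temperatures of the target and of SGHMC.
- We give two-sided bounds for general noise. They show that the exponent can be made arbitrarily small by lowering the friction.

| Algorithm | Exact? | Exponent of $1/\gamma$ |
|---|---|---|
| L2MC, long trajectories | Yes | $h$ |
| AMAGOLD, short trajectories | Yes | at least $h$ |
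| AMAGOLD, long trajectories | Yes | $h/\sqrt{1+s}$ |

*Table 1: Two equally deep wells separated by a barrier $nh$, with Gaussian gradient noise.*

## 2 Related Work

The closest work is Theorem 2 of Zhang et al. (2020a). In our notation it states that, for $s\le1$ and slightly rescaled hyperparameters, $\gamma/\bar\gamma\ge\exp(-sTd-2\sqrt{sTd})$ in dimension $d$. When $T$ is proportional to $n$, this allows an exponential slowdown. We prove an exponential speed-up in that regime. Garriga-Alonso and Fortuin (2021) and Riou-Durand and Vogrinc (2022) study related tests on whole trajectories.

Other analyses of exact noisy samplers also treat noise as a loss (Andrieu and Vihola, 2015; Zhang et al., 2020b). Johndrow et al. (2020) limit what subsampling can save. Our chain still reads order $n$ data points per iteration, and its gain is in the number of iterations.

Subsampling has been used deliberately as a form of tempering. Van de Meent et al. (2014) combine it with tempered transitions (Neal, 1996). Obermeyer et al. (2014) obtain an exponential speed-up from annealing in a two-state model, and Li and Wong (2017) sample tempered posteriors with minibatches. These methods change the target or follow a schedule. We study an unmodified algorithm with one target and a fixed batch size.

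Low-temperature exponents of spectral gaps are classical (Holley and Stroock, 1988; Freidlin and Wentzell, 2012). Azizian et al. (2025) obtain exponents for the hitting times of SGD, where there is no test and no exactness constraint.

We borrow several standard techniques. The log acceptance ratio can be read as work (Nilmeier et al., 2011), and exponential tilting by the work comes from fluctuation theorems (Lebowitz and Spohn, 1999). Our lower bounds use the relative entropy method (Dupuis and Ellis, 1997) and a chaining argument in the style of Holley and Stroock. To our knowledge, the speed-up, the threshold and the barrier law are new.

## 3 Preliminaries

The target is $\pi\propto e^{-U}$ on a compact convex set $\Theta\subset\mathbb R^d$, with $U=nu_n$. The dimension is fixed and $n\to\infty$. This covers posteriors with $n$ observations and fixed energies at temperature $1/n$.

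**Assumption 1.** The functions $u_n$ and $u$ have $L$-Lipschitz gradients on $\mathbb R^d$, and $u_n\to u$ and $\nabla u_n\to\nabla u$ uniformly on compact sets. The function $u$ tends to infinity at infinity, has minimum $0$, and has finitely many critical points. It has $J\ge2$ local minimizers, all in the interior of $\Theta$.

All local minimizers are then strict. Fix a global minimizer $b$. For a local minimizer $m\ne b$, let $\ell(m)$ be the infimum, over curves from $m$ to $b$, of the maximum of $u$ along the curve. Set

$$h=\max_{m\neq b}\,[\ell(m)-u(m)]>0,\qquad \bar\ell=\max_{m\ne b}\ell(m),\qquad \mathcal S=\{u\le\bar\ell+1\}.$$

Let $a$ attain the first maximum, and put $D=u(a)$. With two wells, the barrier is $h$ from one side and $h+D$ from the other.

Write the stochastic gradient as $\nabla\tilde U_t(\theta)=n[\nabla u_n(\theta)+\xi(\theta,\zeta_t)]$, where the minibatches $\zeta_t$ are i.i.d. with law $\nu$. Both $\xi$ and $\nu$ may depend on $n$.

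**Assumption 2.** Each $\xi(\cdot,\zeta)$ is $L$-Lipschitz. For a constant $K>0$ and all $\theta,p$,

$$\Lambda_\theta(p):=\log\mathbf E\,e^{\langle p,\xi(\theta,\zeta)\rangle}\le K|p|^2/2 .$$

This holds for minibatches of fixed size when the per-datum gradients are uniformly bounded and Lipschitz, as in Student-$t$ regression with bounded covariates. We let $\Sigma_\pm$ be constants such that, for large $n$, the covariance of $\xi(\theta,\zeta)$ is at most $\Sigma_+I$ everywhere and at least $\Sigma_-I$ on $\mathcal S$.

**The algorithm.** We take momentum variance $\sigma^2=n$, which only fixes the unit of time, and use the velocity $v=r/n$ in place of the momentum $r$. The step size is $\epsilon$ and the friction is $\beta>0$. One iteration of reversible AMAGOLD from $x_0\in\Theta$ draws $v_0\sim\mathcal N(0,I/n)$ and, for $t=0,\dots,T-1$, sets

$$\theta_t=x_t+\tfrac\epsilon2v_t,\qquad v_{t+1}=v_t-\epsilon g_t-2\epsilon\beta\bar v_t+\eta_t,\qquad x_{t+1}=x_t+\epsilon\bar v_t.\tag{1}$$

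Here $\bar v_t=(v_t+v_{t+1})/2$, $g_t=\nabla u_n(\theta_t)+\xi_t$, $\xi_t=\xi(\theta_t,\zeta_t)$, and the $\eta_t\sim\mathcal N(0,4\epsilon\beta I/n)$ are independent. If $x_T\in\Theta$, it is accepted with probability $\min(1,e^{nW})$, where

$$W=\sum_{t<T}\Delta W_t,\qquad \Delta W_t=u_n(x_t)-u_n(x_{t+1})+\epsilon\langle g_t,\bar v_t\rangle .$$

The energies telescope, so only two are evaluated. L2MC is the case $\xi=0$.

The only result we use from Zhang et al. (2020a) is their Theorem 1: this chain is reversible with respect to $\pi$. Let $F_n(x,y)$ be the stationary density of accepted moves from $x$ to $y$. The spectral gap is

$$\gamma=\inf_f\frac{\mathcal E(f)}{\operatorname{Var}_\pi f},\qquad \mathcal E(f)=\frac12\iint(f(x)-f(y))^2F_n(x,y)\,dx\,dy .$$

**Scaling.** Unless stated otherwise, we fix $\beta,c,\tau>0$ and take $T=\lceil n\tau/c\rceil$ and $\epsilon=\tau/T$. Then $n\epsilon\le c$ and $n\epsilon\to c$. With a fixed batch size, a trajectory makes a constant number of passes over the data, so its cost has the same order as that of the test. Define

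$$\Gamma^-(\tau)=\liminf_{n\to\infty}\frac{\log(1/\gamma)}n,\qquad \Gamma^+(\tau)=\limsup_{n\to\infty}\frac{\log(1/\gamma)}n,\qquad \Gamma^+(\infty)=\limsup_{\tau\to\infty}\Gamma^+(\tau).$$

Gradient noise of covariance $\Sigma I$ adds variance $\epsilon^2\Sigma$ to the velocity per step, while $\eta_t$ adds $4\epsilon\beta/n$. Their limiting ratio is $s=c\Sigma/(4\beta)$. We write $s_\pm=c\Sigma_\pm/(4\beta)$.

## 4 Barrier Crossing under Amortized Adjustment

This section explains the mechanism. Only (2) is used in the proofs, and the rest is heuristic. Taylor expansion around $\theta_t$ gives

$$|\Delta W_t-\epsilon\langle\xi_t,\bar v_t\rangle|\le L\epsilon^2(|v_t|^2+|v_{t+1}|^2).\tag{2}$$

The test therefore measures the *net* work of the gradient noise. Suppose that the minibatches understate the slope during a climb. The climb becomes easier, but $W$ becomes negative, and a test at the summit would reject. If they also understate the slope during the descent, $W$ returns to zero, and a test in the next well accepts.

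The gain can be estimated for Gaussian noise and $D=0$. When $W=0$, a trajectory and its reversal have equal weight, so we may use the geometric mean of the two weights. For a path $\phi$ along which the gradient noise has local average $z$, this mean has exponent

$$\frac1{8\beta}\int\Big(|\ddot\phi+\nabla u(\phi)+z|^2+4\beta^2|\dot\phi|^2+\frac{|z|^2}s\Big)dt .$$

Minimizing over $z$ and writing $\kappa=\sqrt{1+s}$ gives

$$\frac1\kappa\cdot\frac1{8\kappa\beta}\int\Big(|\ddot\phi+\nabla u(\phi)|^2+4(\kappa\beta)^2|\dot\phi|^2\Big)dt .$$

This is the full-batch expression at friction $\kappa\beta$ and temperature $\kappa$. When $D>0$, the constraint $W=0$ changes the optimum. The braking can then be spread over a longer descent, which makes it cheaper.

## 5 Convergence Rate Analysis

Assumptions 1 and 2 hold throughout, and the proofs are in the appendices. The first theorem shows that the speed-up needs both noise and amortization.

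**Theorem 1.** *Fix $\beta,c>0$.*

*(a) L2MC satisfies $\bar\gamma\le e^{-nh+o(n)}$ whenever $\epsilon\to0$ and $\epsilon T$ is bounded. In the scaling of Section 3 it has $\Gamma^+(\infty)=h$.*

*(b) If $\Sigma_->0$, then AMAGOLD has $\Gamma^+(\infty)<h$. Hence, for every sufficiently large $\tau$, the ratio $\gamma/\bar\gamma$ grows exponentially in $n$.*

*(c) There is $\tau_0>0$ such that AMAGOLD satisfies $\gamma\le e^{-nh+o(n)}$ whenever $n\epsilon\le c$ and $\epsilon T\le\tau_0$.*

To quantify the gain, let

$$B_s(h,D)=\sqrt{\frac{D^2}4+\frac{h(h+D)}{1+s}}-\frac D2,$$

the positive root of $B(B+D)=h(h+D)/(1+s)$.

**Theorem 2 (Barrier law).** *Let $J=2$ and $\xi(\theta,\zeta)=\zeta\sim\mathcal N(0,\Sigma I)$. Fix $\beta,c>0$ and put $s=c\Sigma/(4\beta)$. Then $\Gamma^-(\tau)\ge B_s(h,D)$ for every $\tau$, and*

$$\lim_{\tau\to\infty}\Gamma^-(\tau)=\lim_{\tau\to\infty}\Gamma^+(\tau)=B_s(h,D).$$

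We note three consequences. First, the hyperparameters matter only through $s$, and the landscape matters only through its two barriers. Second, the effective barriers $B$ and $B+D$ still differ by $D$, as exactness requires, while their product is divided by $1+s$. Third, substitution in the quadratic gives

$$\frac h{1+s}\le B_s(h,D)\le\frac h{\sqrt{1+s}}.\tag{3}$$

The upper bound is attained at $D=0$. The lower bound is the exponent at SGHMC's temperature, and it is approached as $D\to\infty$.

For general noise, the same expression gives bounds in terms of the covariance.

**Theorem 3.** *Suppose $\Sigma_->0$. For each $\delta\in(0,1)$ there is $c_0>0$ such that the following hold for all $\beta,c\in(0,c_0]$.*

*(a) $\Gamma^-(\tau)\ge B_{(1+\delta)s_+}(h,D)$ for every $\tau$.*

*(b) If $J=2$, then $\Gamma^+(\infty)\le B_{(1-\delta)s_-}(h,D)$.*

*(c) For any $J$, $\Gamma^+(\infty)\le (J-1)\bar\ell\big/\sqrt{1+(1-\delta)s_-}$.*

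When $\Sigma_-=\Sigma_+$, parts (a) and (b) recover the barrier law for non-Gaussian noise as $\beta,c\to0$ with $s$ fixed. By part (c), fixing $c$ and lowering $\beta$ sends the exponent to zero on every landscape.

**Illustrating the law.** Zhang et al. (2020a) use Gaussian gradient noise on the double well $(\theta+4)(\theta+1)(\theta-1)(\theta-3)/14+0.5$. Shift it to have minimum zero, and continue it quadratically outside a large interval. It has $h\approx2.22$ and $D\approx2.08$. At temperature $1/n$, L2MC has exponent $2.22$. AMAGOLD's long-trajectory exponent is about $1.38$ for $s=1$ and $0.82$ for $s=3$.

**In practice.** These results are asymptotic, and we report no experiments. The factors $e^{o(n)}$ depend on $d$, $\tau$ and $s$. They include the ordinary rejections caused by gradient noise, which may dominate in high dimension. Our comparison is with L2MC, and we make no claim against samplers designed for multimodality.

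## 6 Conclusion

An infrequent M-H test removes the bias of stochastic gradients while keeping part of their ability to cross barriers. For two wells and Gaussian noise, the barrier law says exactly how much is kept. For anisotropic noise or more than two wells, our bounds do not match in general. The exact exponents in those cases, and the exponent of non-reversible AMAGOLD, remain open.

# Appendix

Constants $C$ do not depend on $n$. Assumption 1 gives $\pi(x)=e^{-nu(x)+o(n)}$ uniformly on $\Theta$. Assumption 2 gives $\mathbf E\xi=0$ and $\mathbf Ee^{|\xi|^2/C}\le2$ uniformly in $\theta$.

For any $h>0$ and $D,s\ge0$, put $S=2h+D$ and $G=2B_s(h,D)+D$. The definition of $B_s$ gives

$$(1+s)G^2=S^2+sD^2,\qquad\text{and hence}\qquad 1\le S/G\le\sqrt{1+s}.\tag{4}$$

## A Upper Bounds on the Spectral Gap

Let $A$ be the component of $\{u<\ell(a)\}$ containing $a$. Then $u=\ell(a)=h+D$ on $\partial A$, and $b\notin\overline A$. Every local minimizer $m\in A$ has $\ell(m)=\ell(a)$, so the maximality of $h$ gives $u\ge D$ on $A$. Thus $\pi(A)=e^{-nD+o(n)}$ and $\pi(A^c)=e^{o(n)}$. Taking $f=\mathbf 1_A$ and $x_0\sim\pi$, we obtain

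$$\gamma\le e^{nD+o(n)}Q,\qquad Q=\mathbf P(x_0\in A,\ x_T\notin A,\ \text{accept}).\tag{5}$$

Put $s_0=cK/(4\beta)$ and $R=(1+s_0)(\bar\ell+1)$.

**Condition $\mathrm U(s)$.** For large $n$, all $\theta$, and all $|p|\le2c\sqrt{2R/(1+s)}$, we have $\Lambda_\theta(p)\le(2\beta s/c)|p|^2$.

Assumption 2 implies $\mathrm U(s_0)$.

**Lemma 1.** *If $\mathrm U(s)$ holds, then $\Gamma^-(\tau)\ge B_s(h,D)$ for all $\tau$. If $\xi=0$, then $\gamma\le e^{-nh+o(n)}$ whenever $\epsilon\to0$ and $\epsilon T$ is bounded.*

*Proof.* **Step 1: an exponential moment bound.** Let $H_t=u(x_t)+|v_t|^2/2$ and $\Delta H_t=H_{t+1}-H_t$. Let $\mathcal F_t$ be the history before $(\zeta_t,\eta_t)$ is drawn. On $\{H_t\le R\}$ the state lies in a compact set, so $|v_{t+1}-v_t|\le C\epsilon(1+|\xi_t|)+|\eta_t|$.

The kinetic energy changes by $\langle v_{t+1}-v_t,\bar v_t\rangle$. Substitute (1), expand $u$ around $\theta_t$, use (2), and replace $\bar v_t$ by $v_t$. This gives

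$$\Delta H_t=\langle v_t,\eta_t-\epsilon\xi_t\rangle-2\epsilon\beta|v_t|^2+e_t,\qquad \Delta W_t=\epsilon\langle v_t,\xi_t\rangle+e_t',$$

$$|e_t|+|e_t'|\le o(\epsilon)+C\epsilon^2|\xi_t|^2+C|\eta_t|^2 .$$

The $o(\epsilon)$ term is deterministic and uniform. It includes the error $\nabla u_n-\nabla u$.

Let $k,\lambda\in[0,1]$ and $p=n\epsilon(\lambda-k)v_t$. Given $\mathcal F_t$, the variables $\eta_t$ and $\xi_t$ are independent, and their conditional moments satisfy

$$\log\mathbf E\,e^{nk\langle v_t,\eta_t\rangle+Cn|\eta_t|^2}=2n\epsilon\beta k^2|v_t|^2+O(\epsilon+n\epsilon^2),$$

$$\log\mathbf E\,e^{\langle p,\xi_t\rangle+Cn\epsilon^2|\xi_t|^2}\le\Lambda_{\theta_t}(p)+O(n\epsilon^2).$$

The first line is a Gaussian integral. The second follows from $e^y-1\le ye^y$, the boundedness of $p$, the sub-Gaussian tails, and $\Lambda\ge0$.

Now suppose that

$$k(1-k)=s(k-\lambda)^2.\tag{6}$$

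Then $(1+s)(k-\lambda)^2\le5/4$, so $\mathrm U(s)$ applies to $p$. It gives $\Lambda_{\theta_t}(p)\le2n\epsilon\beta k(1-k)|v_t|^2$. The terms in $|v_t|^2$ cancel, leaving

$$\mathbf E\big[e^{n(k\Delta H_t+\lambda\Delta W_t)}\mid\mathcal F_t\big]\le e^{o(n\epsilon)}\qquad\text{on }\{H_t\le R\}.$$

Let $t_R$ be the first time that $H_t>R$. For any $\mathcal F_t$-measurable solutions $k_t$ of (6), iteration gives

$$\mathbf E\Big[\exp\Big(n\sum_{t<T\wedge t_R}(k_t\Delta H_t+\lambda\Delta W_t)\Big)\,\Big|\,\mathcal F_0\Big]\le e^{o(n)}.\tag{7}$$

**Step 2: high excursions.** Apply (7) with $s_0$ in place of $s$, with $\lambda=0$, and with $k=1/(1+s_0)<1$. The density of $(x_0,v_0)$ is $e^{-nH_0+o(n)}$ on $\Theta\times\mathbb R^d$. Therefore

$$\mathbf P(t_R\le T)\le e^{-nkR+o(n)}\,\mathbf Ee^{nkH_0}\le e^{-n(\bar\ell+1)+o(n)}.\tag{8}$$

**Step 3: crossings.** Write $B=B_s(h,D)$ and choose $\lambda=B/G$, so that $1-2\lambda=D/G$. By (4), the discriminant of (6) is $1+4s\lambda(1-\lambda)=S^2/G^2$. The roots are

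$$k_\pm=\frac{1+2s\lambda\pm S/G}{2(1+s)},$$

and they lie in $[0,1]$ by (6). Using (4) again,

$$k_+h-k_-(h+D)=\frac{S^2/G-(1+s-sD/G)D}{2(1+s)}=\frac{G-D}2=B.\tag{9}$$

Let $t^*$ be the first time that $x_t\notin A$. Take $k_t=k_+$ for $t<t^*$ and $k_t=k_-$ afterwards. On the event $\{x_0\in A,\ x_T\notin A,\ t_R>T\}$, all steps have length $O(\epsilon)$, so $H_{t^*}\ge h+D-o(1)$. Since $H_T\ge0$,

$$\sum_{t<T}k_t\Delta H_t\ge(k_+-k_-)(h+D)-k_+H_0-o(1).$$

The acceptance probability is at most $e^{n\lambda W}$. By (7), this event contributes to $Q$ at most

$$e^{-n(k_+-k_-)(h+D)+o(n)}\ \mathbf E\big[e^{nk_+H_0};\,x_0\in A,\ H_0\le R\big].$$

The expectation is at most $e^{-n(1-k_+)D+o(n)}$, because $H_0\ge D$ on this bounded region. By (9), the contribution is at most $e^{-n(D+B)+o(n)}$. The term (8) is smaller, since $D+B\le\bar\ell$. Now apply (5).

If $\xi=0$, then $\Lambda=0$. The argument with $s=0$ then uses only that $\epsilon\to0$ and $\epsilon T$ is bounded, and $B_0(h,D)=h$. ∎

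**Lemma 2.** *There is $\tau_0>0$ such that $\gamma\le e^{-nh+o(n)}$ whenever $n\epsilon\le c$ and $\epsilon T\le\tau_0$.*

*Proof.* Write $\tau=\epsilon T$, and take $\tau_0\le1$ with $L\tau_0^2+2\beta\tau_0\le1/4$. Put $g=\nabla u_n(x_0)$, $y=x_T-x_0$, $\hat v=\max_t|v_t|$, and

$$N=|v_0|+\max_{t\le T}\Big|\sum_{j<t}(\eta_j-\epsilon\xi_j)\Big| .$$

Each coordinate of the sum is a sub-Gaussian martingale with variance proxy at most $(4\beta+Kc)/n$. Doob's inequality gives $\mathbf P(N\ge r\mid x_0)\le Ce^{-nr^2/C}$, with $C$ independent of $\tau_0$. Decrease $\tau_0$ so that $\mathbf E[e^{3nL\tau_0^2N^2}\mid x_0]\le C$.

Summing (1) gives $|v_t+t\epsilon g|\le N+\hat v/4$. Hence $\hat v\le\frac43(N+\tau|g|)$. Summing once more,

$$\big|y+\tfrac12\tau^2g\big|\le\tfrac43\tau N+\tfrac13\tau^2|g|.\tag{10}$$

Let $\ell_n=\ell(a)-\sup_\Theta|u_n-u|$. By stationarity, accepted moves with an endpoint in $\{u_n\ge\ell_n\}$ have probability at most $e^{-n\ell(a)+o(n)}$.

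For any other move counted in $Q$, the segment $[x_0,x_T]\subset\Theta$ meets $\partial A$. So $u_n$ has an interior maximum on the segment, of value at least $\ell_n$. The derivative along the segment vanishes there, which gives

$$|\langle g,y\rangle|\le L|y|^2,\qquad u_n(x_0)\ge\ell_n-\tfrac L2|y|^2 .$$

Squaring (10) now yields

$$\tfrac34|y|^2+\tfrac14\tau^4|g|^2\le\tfrac{32}9\tau^2N^2+\tfrac29\tau^4|g|^2 .$$

Thus $|y|^2\le5\tau^2N^2$, and so $u_n(x_0)+3L\tau_0^2N^2\ge\ell_n$. By Markov's inequality, this has probability at most $Ce^{-n\ell_n}\mathbf Ee^{nu_n(x_0)}=e^{-n\ell(a)+o(n)}$. Now apply (5). ∎

## B Lower Bounds on the Spectral Gap

This appendix assumes the following condition for some $s\ge0$. We read $0/0$ as $0$, so the condition always holds for $s=0$.

**Condition $\mathrm L(s)$.** For large $n$, all $\theta\in\mathcal S$, and all $z$ with $|z|^2\le32\beta^2s(\bar\ell+1)$, there is a law $q$ for $\zeta$ such that

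$$\mathbf E_q\,\xi(\theta,\zeta)=z,\qquad \mathrm{KL}(q\,\|\,\nu)\le\frac{c|z|^2}{8\beta s}.$$

A *path* is a $C^1$, piecewise $C^2$ map $\phi:[0,\tau]\to\mathbb R^d$ with $\dot\phi(0)=\dot\phi(\tau)=0$. It may leave $\Theta$. A *control* for it is a continuous function $z$ with $|z|^2\le32\beta^2s(\bar\ell+1)$ that vanishes whenever $\phi\notin\mathcal S$. Their *cost* is

$$I(\phi,z)=u(\phi(0))+\frac1{8\beta}\int\Big(|\ddot\phi+\nabla u(\phi)+2\beta\dot\phi+z|^2+\frac{|z|^2}s\Big)dt+\Big|\int\langle z,\dot\phi\rangle\,dt\Big| .$$

A path that ends at a local minimizer can be prolonged at no cost by resting there with $z=0$. All controls used below vanish at the endpoints, so this preserves their continuity.

**Lemma 3.** *Let $\phi$ be a path of duration $\tau$ from $x\in\Theta$ to $y\in\Theta$, with control $z$. For each $\delta>0$, the bound $F_n\ge e^{-n(I(\phi,z)+\delta)}$ holds on a fixed neighborhood of $(x,y)$ in $\Theta^2$ for all large $n$.*

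*Proof.* It suffices to show that $\log F_n(x',y')\ge-nI-o(n)$ along any sequence with $n\to\infty$ and $(x',y')\to(x,y)$.

**The density.** Write $\Delta v_t=v_{t+1}-v_t$. Then

$$x_T=x_0+\tau v_0+\epsilon\sum_t(T-t-\tfrac12)\Delta v_t.\tag{11}$$

Given the minibatches, change variables successively from $\eta_t$ to $\Delta v_t$, and then from $v_0$ to $x_T$. With $\varphi_0$ and $\varphi$ denoting the densities of $v_0$ and $\eta_t$,

$$F_n(x',y')=\pi(x')\frac{(1+\epsilon\beta)^{dT}}{\tau^d}\ \mathbf E_\zeta\int\varphi_0(v_0)\min(1,e^{nW})\prod_t\varphi(\eta_t)\,d\Delta v_t .$$

Here $v_0$ is determined by (11) with $x_0=x'$ and $x_T=y'$, and $\eta_t$ is determined by (1).

**A trial law.** Let $\phi_t,\dot\phi_t,z_t$ denote values at time $t\epsilon$. Draw the $\zeta_t$ independently from the laws $q_t$ that $\mathrm L(s)$ supplies at $(\phi_t,z_t)$, taking $q_t=\nu$ if $z_t=0$. Draw independent $\omega_t$ with density $\varphi$, and set

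$$\Delta v_t=\dot\phi_{t+1}-\dot\phi_t+\omega_t-\epsilon[\xi(\phi_t,\zeta_t)-z_t].$$

Taking expectations under this law, Jensen's inequality gives

$$\frac{\log F_n(x',y')}n\ge-u(x)-\mathbf E\Big[\frac{|v_0|^2}2+|W|+\sum_t\frac{|\eta_t|^2-|\omega_t|^2}{8\epsilon\beta}\Big]-\frac1n\sum_t\mathrm{KL}(q_t\|\nu)-o(1).\tag{12}$$

The relative entropy term is at most $\int|z|^2/(8\beta s)\,dt+o(1)$.

**The velocity and the work.** The Donsker–Varadhan inequality and the sub-Gaussian tails give $\mathbf E|\xi(\phi_t,\zeta_t)|^2\le C$. So the random parts of the $\Delta v_t$ are independent and centered, with total variance $O(1/n)$. Their deterministic parts contribute $\epsilon\sum_t(\dot\phi_t+\dot\phi_{t+1})/2\to y-x$ to the sum in (11). It follows that

$$\max_t\mathbf E\big[|v_t-\dot\phi_t|^2+|\theta_t-\phi_t|^2\big]\to0.\tag{13}$$

In particular $\mathbf E|v_0|^2\to0$. By (2), (13), the Lipschitz bound on $\xi$, and Cauchy–Schwarz, $W$ differs from $\epsilon\sum_t\langle\xi(\phi_t,\zeta_t),\dot\phi_t\rangle$ by $o(1)$ in $L^1$. This sum has variance $O(\epsilon)$, so $\mathbf E|W|\to|\int\langle z,\dot\phi\rangle dt|$.

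**The injected noise.** We have $\eta_t=\omega_t+\epsilon f_t$, where

$$f_t=\frac{\dot\phi_{t+1}-\dot\phi_t}\epsilon+\nabla u_n(\theta_t)+2\beta\bar v_t+z_t+\xi(\theta_t,\zeta_t)-\xi(\phi_t,\zeta_t).$$

By (13),

$$\epsilon\sum_t\mathbf E|f_t|^2\to\int|\ddot\phi+\nabla u(\phi)+2\beta\dot\phi+z|^2dt.$$

Both $\theta_t$ and $\bar v_t$ are affine in $\omega_t$ with bounded coefficients, so $f_t$ is $C$-Lipschitz in $\omega_t$. Comparing with its value at $\omega_t=0$ gives $|\mathbf E\langle\omega_t,f_t\rangle|\le C\epsilon/n$. These cross terms sum to $o(1)$. Substituting in (12) proves the lemma. ∎

We next construct paths of low cost. Fix $\kappa\ge1$, and define the *defect* of a path as $e=\ddot\phi+\nabla u(\phi)+2\kappa\beta\dot\phi$. For a local minimizer $m$, let $\Omega_m$ be the set of points from which there are paths to $m$, of unrestricted duration, with $\|e\|_{L^2}$ arbitrarily small. The energy $H=u(\phi)+|\dot\phi|^2/2$ satisfies

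$$\dot H=\langle e,\dot\phi\rangle-2\kappa\beta|\dot\phi|^2\le\frac{|e|^2}{8\kappa\beta}.\tag{14}$$

Integrating and using Cauchy–Schwarz, we find that along paths from $x$ to $m$ with $\|e\|_{L^2}\to0$,

$$\max H\le u(x)+o(1),\qquad 2\kappa\beta\int|\dot\phi|^2dt\to u(x)-u(m).\tag{15}$$

A *route* is a sequence $m_0,p_1,m_1,\dots,p_j,m_j$ of local minimizers $m_i$ and *passes* $p_i\in\Omega_{m_{i-1}}\cap\Omega_{m_i}$ with $u(p_i)\le\bar\ell$. Its *ascent* is $h_1=\sum_i[u(p_i)-u(m_{i-1})]$. Its *descent* is $h_2=\sum_i[u(p_i)-u(m_i)]$.

**Lemma 4.** *The sets $\Omega_m$ are closed and cover $\mathbb R^d$, and $\Omega_m$ contains a neighborhood of $m$. A pass between distinct minimizers is strictly higher than both. From each $m\ne b$ there is a route to $b$ through distinct minimizers, with all passes of height at most $\ell(m)$.*

*Proof.* Fix a smooth $\chi$ with $\chi(0)=1$, $\dot\chi(0)=0$, and $\chi=0$ on $[1,\infty)$. Take a path from $x$ to $m$, prolonged to have duration at least one. The perturbation

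$$\phi\mapsto\phi+\chi\cdot(x'-x)\tag{16}$$

moves its starting point to $x'$ and changes $\|e\|_{L^2}$ by at most $C|x'-x|$. So $\Omega_m$ is closed.

To prove covering, start at rest at any point and solve $e=0$. By (14) and LaSalle's invariance principle, the solution converges to $(p,0)$ for a critical point $p$. From a state near $(p,0)$, a cubic interpolation of unit duration reaches any rest state $(p',0)$ near $(p,0)$ with small defect. If $p$ is a local minimizer, take $p'=p$ and stop. Otherwise take $u(p')<u(p)$ and repeat. The critical values strictly decrease, so the number of rounds is bounded. There are finitely many minimizers, so one of them is reached with arbitrarily small defect.

If $p\in\Omega_m\cap\Omega_{m'}$, then by (15) the two minimizers are joined by curves of height at most $u(p)+o(1)$. Local minimizers are strict, so $u(p)>\max(u(m),u(m'))$ when $m\ne m'$. Since $m\in\Omega_m$, it follows that $m\notin\Omega_{m'}$. Closedness and covering then show that $\Omega_m$ contains a neighborhood of $m$.

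Finally, take a curve from $m$ to $b$ of height at most $\ell(m)+\delta$. It is connected and covered by the finitely many closed sets $\Omega_{m'}$. Hence a chain of distinct such sets, with consecutive ones meeting on the curve, leads from $\Omega_m$ to $\Omega_b$. One chain occurs for arbitrarily small $\delta$. Compactness of sublevel sets gives passes of height at most $\ell(m)$. ∎

Say that $m$ is *linked to $m'$ at level $\ell$* if, for every $\delta>0$, there is a path from $m$ to $m'$, with a control vanishing at its endpoints, of cost at most $\ell+\delta$. This notion does not depend on $\kappa$.

**Lemma 5.** *Let $1\le\kappa\le\sqrt{1+s}$. If a route from $m$ to $m'$ has ascent $h_1>0$ and descent $h_2>0$, then $m$ is linked to $m'$ at level*

$$u(m)+\frac{(\kappa+1)^2h_1+(\kappa-1)^2h_2}{4\kappa}-w,\qquad\text{where}\quad w=\frac{\kappa s}{1+s}\cdot\frac{h_1h_2}{h_1+h_2}.\tag{17}$$

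*If $h_2=h_1+D'$ with $D'\ge0$, and $\kappa=S/G$ is computed from $(h_1,D')$ as in (4), then this level equals $u(m)+B_s(h_1,D')$.*

*Proof.* From each pass, take paths of small defect to its two minimizers. Traverse the first backwards and the second forwards, and concatenate all these legs. Up to errors that are small in $L^2$, the quantity $\ddot\phi+\nabla u(\phi)$ equals $2\kappa\beta\dot\phi$ on the upward legs and $-2\kappa\beta\dot\phi$ on the downward legs.

Put $\alpha_i=w/h_i$. Use $z=-4\beta\alpha_1\dot\phi$ going up and $z=4\beta\alpha_2\dot\phi$ going down. We have $\alpha_i\le\sqrt s$, and (15) gives $H\le\bar\ell+1$. Also $\dot\phi=0$ at the junctions. So $z$ is a control.

As the defects tend to zero, (15) gives

$$\int\langle z,\dot\phi\rangle dt\to\frac2\kappa(\alpha_2h_2-\alpha_1h_1)=0.$$

The middle term of the cost tends to

$$\frac{h_1}\kappa\Big[\Big(\frac{\kappa+1}2-\alpha_1\Big)^2+\frac{\alpha_1^2}s\Big]+\frac{h_2}\kappa\Big[\Big(\frac{\kappa-1}2-\alpha_2\Big)^2+\frac{\alpha_2^2}s\Big].$$

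The terms linear in the $\alpha_i$ sum to $-2w$, and the quadratic terms sum to $w$. This proves (17).

For the last claim, (4) gives $w=\kappa(S^2-G^2)/(4S)$. The level is therefore

$$u(m)+\frac S{4\kappa}+\frac{\kappa G^2}{4S}-\frac{D'}2 .$$

At $\kappa=S/G$ this is $u(m)+(G-D')/2$. ∎

**Lemma 6.** *Let $B\ge0$. Suppose that each local minimizer $m\ne b$ is joined to $b$ by a finite chain of links, all at levels at most $u(m)+B$. Then $\Gamma^+(\infty)\le B$.*

*Proof.* Fix $\delta>0$. Lemma 4 with $\kappa=1$ gives, for each $x\in\Theta$, a path to some minimizer $m$ with $z=0$ and cost less than $u(x)+\delta$. By (14), $u(m)\le u(x)+\delta$. By (16) and compactness, the durations of these paths can be bounded uniformly in $x$.

For each link, also choose a path whose cost exceeds its level by at most $\delta$. Fix any $\tau$ larger than all these durations, and prolong every path to duration $\tau$.

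Apply Lemma 3 at each $x$, shrinking the neighborhood so that $|u-u(x)|\le\delta$ on it, and take a finite subcover. This yields a measurable partition $\Theta=\bigcup_m\Theta_m$ and fixed balls $O_m\subset\Theta$ around the minimizers such that, for large $n$,

$$F_n(x,y)\ge e^{-4n\delta}\pi(x)\ \text{ on }\Theta_m\times O_m,\qquad \pi(\Theta_m)\le Ce^{-n(u(m)-3\delta)} .$$

After shrinking the balls, Lemma 3 also gives $F_n\ge e^{-n(u(m)+B+2\delta)}$ on $O_{m'}\times O_{m''}$ for each link $(m',m'')$ in the chain of $m$.

Let $f_m$ be the Lebesgue average of $f$ over $O_m$. Jensen's inequality, with Cauchy–Schwarz along the chain, gives

$$\int_{\Theta_m}(f-f_m)^2d\pi\le Ce^{4n\delta}\mathcal E(f),\qquad (f_m-f_b)^2\le Ce^{n(u(m)+B+2\delta)}\mathcal E(f).$$

Therefore

$$\operatorname{Var}_\pi f\le2\sum_m\Big[\int_{\Theta_m}(f-f_m)^2d\pi+\pi(\Theta_m)(f_m-f_b)^2\Big]\le Ce^{n(B+5\delta)}\mathcal E(f).$$

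So $\Gamma^+(\tau)\le B+5\delta$ for all large $\tau$. Let $\delta\to0$. ∎

## C Proofs of the Theorems

We first verify the two conditions for general noise.

**Lemma 7.** *Suppose $\Sigma_->0$. For all $\beta,c>0$, condition $\mathrm L(s)$ holds for some $s>0$. For each $\delta\in(0,1)$ there is $c_0>0$ such that $\mathrm U((1+\delta)s_+)$ and $\mathrm L((1-\delta)s_-)$ hold whenever $\beta,c\le c_0$.*

*Proof.* By Assumption 2, the third derivatives of $\Lambda_\theta$ on $|p|\le1$ are bounded in terms of $K$ and $d$. Its Hessian at $0$ is the covariance. So there is $p_\delta>0$, independent of $\beta$ and $c$, such that for $|p|\le p_\delta$,

$$\nabla^2\Lambda_\theta(p)\preceq(1+\delta)\Sigma_+I\ \text{ for all }\theta,\qquad \nabla^2\Lambda_\theta(p)\succeq(1-\delta)\Sigma_-I\ \text{ for }\theta\in\mathcal S.$$

For $s=(1+\delta)s_+$ we have $R/(1+s)\le(\bar\ell+1)\max(1,K/\Sigma_+)$. Once $c$ is small, the radius in $\mathrm U(s)$ is at most $p_\delta$, and $\mathrm U(s)$ follows.

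Now let $\theta\in\mathcal S$ and $|z|<(1-\delta)\Sigma_-p_\delta$. The concave function $\langle p,z\rangle-\Lambda_\theta(p)$ has negative radial derivative on $|p|=p_\delta$, so it has an interior maximizer $p$. Under the tilted law $dq=e^{\langle p,\xi\rangle-\Lambda_\theta(p)}d\nu$ the noise has mean $z$, and

$$\mathrm{KL}(q\|\nu)=\langle p,z\rangle-\Lambda_\theta(p)\le\frac{|z|^2}{2(1-\delta)\Sigma_-}.$$

Hence $\mathrm L(s)$ holds if

$$s\le(1-\delta)s_-\qquad\text{and}\qquad 32\beta^2s(\bar\ell+1)<[(1-\delta)\Sigma_-p_\delta]^2.$$

Both inequalities hold for small $s>0$. Since $\beta^2s_-=\beta c\Sigma_-/4$, they also hold for $s=(1-\delta)s_-$ when $\beta c$ is small. ∎

**Proof of Theorem 1.** Part (c) is Lemma 2, and the first claim of (a) is in Lemma 1.

For each $m\ne b$, take the route of Lemma 4 with $\kappa=1$. Apply Lemma 5 to each of its passes $p$ separately. Consecutive minimizers are then linked at level

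$$u(p)-\frac s{1+s}\cdot\frac{h_1h_2}{h_1+h_2},$$

where $h_1,h_2>0$ and $u(p)\le\ell(m)\le u(m)+h$.

With $s=0$, Lemma 6 gives $\Gamma^+(\infty)\le h$, which completes (a). If $\Sigma_->0$, Lemma 7 lets us take $s>0$. Each of these finitely many levels is then strictly below the corresponding $u(m)+h$, and Lemma 6 gives $\Gamma^+(\infty)<h$. Together with (a), this proves (b). ∎

**Proof of Theorem 2.** Here $\Lambda_\theta(p)=\Sigma|p|^2/2$, and $q=\mathcal N(z,\Sigma I)$ has relative entropy $|z|^2/(2\Sigma)$. So $\mathrm U(s)$ and $\mathrm L(s)$ both hold with $s=c\Sigma/(4\beta)$. Lemma 1 gives $\Gamma^-(\tau)\ge B_s(h,D)$.

Take $\kappa=S/G$ as in (4). Since $J=2$, Lemma 4 gives a route $a,p,b$ with $u(p)\le\ell(a)$. By (15) and the definition of $\ell(a)$, equality holds. The route thus has ascent $h$ and descent $h+D$. Lemmas 5 and 6 give $\Gamma^+(\infty)\le B_s(h,D)$. ∎

**Proof of Theorem 3.** Take $c_0$ from Lemma 7. Part (a) follows from Lemma 1. Now put $s=(1-\delta)s_-$. The second paragraph of the preceding proof uses only $\mathrm L(s)$, so it proves (b).

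For (c), fix $m\ne b$. Put $h_1=(J-1)\bar\ell$, and compute $\kappa=S/G$ from $(h_1,u(m))$. For this $\kappa$, Lemma 4 gives a route from $m$ to $b$ with at most $J-1$ passes, and hence with ascent at most $h_1$.

Since $\Omega_m$ contains a neighborhood of $m$, we may prepend loops $m,p,m$ of any sufficiently small ascent. Finitely many such loops make the total ascent exactly $h_1$. The descent is then $h_1+u(m)$. By Lemma 5 and (3), $m$ is linked to $b$ at level

$$u(m)+B_s(h_1,u(m))\le u(m)+\frac{h_1}{\sqrt{1+s}} .$$

Lemma 6 completes the proof. ∎
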